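\documentclass[final,1p,times,authoryear]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\def\RR{\mathbb{R}}\def\ZZ{\mathbb{Z}}\def\CC{\mathbb{C}}\def\Sy{\mathbb{S}}
\def\cA{\mathcal{A}}\def\cE{\mathcal{E}}\def\cK{\mathcal{K}}
\def\Id{\mathrm{Id}}\def\gap{\operatorname{gap}}\def\tr{\operatorname{tr}}
\def\dist{\operatorname{dist}}\def\rank{\operatorname{rank}}

\begin{document}
\begin{frontmatter}
\title{Solving semidefinite programs in exact arithmetic\\ below the algebraic degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The solution of a semidefinite program of order $m$ in $n$ variables can have
algebraic degree $2^{\Omega(m^2)}$. The known complexity bounds for exact
algorithms are at least this large, even under algebraic genericity assumptions.
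We show that the degree is not a barrier. Fix arbitrary integer constraint
matrices, and consider programs given with strictly feasible primal and dual
points. If the constant term and the objective avoid an algebraic set of
codimension greater than $\sqrt n$, defined by polynomials of degree
$m^{O(\sqrt n)}$, then polynomial sign conditions at the optimum are decided with
$m^{O(\sqrt n)}\le 2^{O(m\log m)}$ arithmetic operations, times a polynomial in
the input size. The codimension can be raised to any $\kappa$ between $\sqrt n$
and $n$ at cost $m^{O(\kappa)}$. The proof has two parts. A Newton step with
$O(\kappa)$ symbolic parameters squares the duality gap unless the data are close
to a degeneracy of codimension $2\kappa$. An auxiliary polynomial keeps integer
data away from such degeneracies, with exponent $m^{O(n/\kappa)}$ in place of
$m^{O(n)}$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

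\subsection{Problem statement}

Let $\Sy_m$ be the space of real symmetric matrices of order $m\ge2$. It has
dimension $N=\binom{m+1}{2}$ and inner product $\langle X,Z\rangle=\tr XZ$. Let
$A_0,\ldots,A_n\in\Sy_m$, with $A_1,\ldots,A_n$ linearly independent, let
$c\in\RR^n$, and put $A(x)=A_0+x_1A_1+\cdots+x_nA_n$. We study the dual programs
\begin{equation}\label{sdp}
\begin{aligned}
\min\ \ & c^Tx &\qquad\qquad \max\ \ & -\langle A_0,Z\rangle\\
\text{s.t.}\ \ & A(x)\succeq0, & \text{s.t.}\ \ & \langle A_i,Z\rangle=c_i\ \ (1\le i\le n),\quad Z\succeq0 .
\end{aligned}
\end{equation}
We call $A_1,\ldots,A_n$ the \emph{constraint matrices} and
$d=(A_0,c)\in\RR^{N+n}$ the \emph{data}. An \emph{integer input of size $\tau$}
consists of integer constraint matrices, integer data, and rational strictly
feasible points of both programs, all with entries of bit size at most $\tau$.

In this setting approximation takes polynomial time, but the exact problem is as
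hard as general semidefinite feasibility. Indeed, feasibility reduces to strict
feasibility \cite[Sec.~5.1]{Mei}. Moreover $A(x)\succ0$ is solvable if and only
if the minimum of $\lambda$ subject to $\sum_{i=0}^nx_iA_i+\lambda\Id\succeq0$,
$x_0+\lambda\ge0$ and $|x_i|\le1$ is negative, and this program and its dual have
evident strictly feasible points.

By solving \eqref{sdp} exactly we mean solving the following \emph{sign problem}.
A polynomial $g\in\ZZ[x,Z]$ is given by a division-free straight-line program of
length $s$. Its sign, in $\{-1,0,1\}$, is promised to be constant on the set of
optimal pairs, and must be returned. This includes comparing the optimal value
with a rational number. When the optimal pair is unique, it includes every
polynomial sign condition at that pair. An \emph{operation} is one of
$+,-,\times,\div$ or a comparison, at unit cost.

\subsection{Contribution}

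All implied constants in this paper are absolute, and logarithms have base $2$.

\begin{theorem}\label{main}
Let $A_1,\ldots,A_n$ be any linearly independent integer matrices in $\Sy_m$, and
let $\kappa$ be an integer with $\sqrt n\le\kappa\le n$. There is an algebraic
set $\cE\subset\CC^{N+n}$, depending only on $A_1,\ldots,A_n$ and $\kappa$, of
codimension greater than $\kappa$ and defined by polynomials of degree
$m^{O(\kappa)}$, with the following property. For every integer input of size
$\tau$ with $(A_0,c)\notin\cE$:
\begin{enumerate}
\item a feasible pair with duality gap at most $\varepsilon\le1/4$ is computed in
$m^{O(\kappa)}\big(\tau\log\log(1/\varepsilon)\big)^{O(1)}$ operations;
\item the sign problem is solved in $m^{O(\kappa)}(\tau s)^{O(1)}$ operations.
\end{enumerate}
The algorithm is deterministic and does not use $\cE$. It is correct on all
inputs, and only the bound on its cost requires $(A_0,c)\notin\cE$.
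\end{theorem}

For $\kappa=\lceil\sqrt n\rceil$ the factor $m^{O(\kappa)}$ is at most
$2^{O(m\log m)}$, whereas the algebraic degree reaches $2^{\Omega(m^2)}$. The
factor remains $2^{o(m^2)}$ for every $\kappa=o(m^2/\log m)$.

The hypothesis allows more than the usual genericity assumptions do. Nothing is
asked of the constraint matrices. Also, $\cE$ contains no family of data of
codimension at most $\kappa$. So the theorem applies to the general member of
every such family, even if all its members are degenerate.

The degree bound on $\cE$ is an essential part of the statement. Without it one
could place all data of bit size below $m^{O(n)}$ in $\cE$ and say nothing new.
With it, $\cE$ misses most integer data as soon as $\tau$ exceeds a constant times
$\kappa\log m$.

Theorem~\ref{main} is not a worst-case bound, and it counts operations, not bits.
It concerns the convex problem. The algorithm finds the rank of a unique optimal
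solution, but does not impose a smaller rank.

\subsection{Motivations}

The exact algorithms of \citet{HNS16} and \citet{Nal} return a rational
parametrization of a finite set that contains the solution. The degree of such an
output is at least the algebraic degree of semidefinite programming \citep{NRS},
which is $2^{\Omega(m^2)}$ for suitable $n$ and rank \citep{FS}. In the
experiments of \citet{Nal} the two degrees agree, and he reads this as optimality
of the method.

The algebraic degree is, however, a lower bound only for that form of output. In
applications one often wants a few signs: whether a bound is attained, whether a
certificate exists, what the rank of the optimal matrix is. Numerical methods meet
the same barrier here, because the general separation bounds ask for $m^{O(n)}$
correct digits. It is natural to ask whether, in the same model and under the
same kind of hypothesis as in \citet{Nal}, these signs cost far less than the
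degree. Theorem~\ref{main} shows that they do.

\subsection{Previous work}

\citet{PK} decide semidefinite feasibility in $m^{O(n)}$ operations. The
algorithms of \citet{HNS16} and \citet{Nal} require generic inputs, and their
cost is essentially quadratic in multilinear B\'ezout bounds on the degree.
Degenerate inputs are treated by \citet{HNS21} with a symbolic homotopy, and by
\citet{KNZ} with a symbolic-numeric method. \citet{TV} reduce the comparison of
arithmetic circuits to semidefinite feasibility, which explains the interest of
the unit-cost model. \citet{Mei} places the problem in the counting hierarchy.

\citet{TL} prove that exact feasibility takes expected polynomial time in the
Turing model when a few low bits of the constraint matrices are randomized. For
random inputs this is much faster than our bound. Their exceptional set is
controlled in probability, whereas ours is algebraic and of high codimension, so
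neither result implies the other. We know of no earlier bound $2^{o(m^2)}$ under
an algebraic genericity assumption of controlled degree.

Several ingredients below are borrowed. Deciding signs at unit cost by Newton's
method and a separation bound goes back to \citet{Tiw} and \citet{ABKM}. Keeping
the singular directions of a system as parameters is the Lyapunov--Schmidt
reduction. Dimension counts for degenerate programs appear in \citet{AHO97} and
\citet{DJS}. Proposition~\ref{jac} is a quantitative form of the nonsingularity
argument of \citet{AHO98}, and square-root estimates like \eqref{prod} underlie
the error bounds of \citet{Stu}. Auxiliary polynomials from Siegel's lemma are
classical. They were used to annihilate parametrized families by \citet{HS}. What
is new is the trade-off: a degeneracy of high codimension has equations of low
degree, and a degeneracy of low codimension can be crossed with few parameters.

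\subsection{Outline of main results}

In Section~\ref{sec-deg} we define a set $\Sigma$ of highly degenerate data. We
prove that integer data outside an algebraic set are at distance at least
$2^{-\tau m^{O(n/\kappa)}}$ from $\Sigma$ (Proposition~\ref{far}). In
Section~\ref{sec-sing} we show that, away from $\Sigma$, the optimality equations
have only $O(\kappa)$ small singular values. Section~\ref{sec-alg} uses this to
square the duality gap in one step (Theorem~\ref{jump}). Section~\ref{sec-cost}
bounds the cost, first for real data (Theorem~\ref{real}) and then for integer
data. Section~\ref{sec-app} gives applications.

\section{Preliminaries}

\subsection{General notation}

Matrices carry the Frobenius norm, and the coordinates on $\Sy_m$ are the upper
triangular entries. Put $\cA(y)=\sum_{i\ge1}y_iA_i$ and
$\cA^*(Z)=(\langle A_i,Z\rangle)_{i\ge1}$. Let $V$ be the image of $\cA$, and let
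$\pi,\pi^\perp$ be the orthogonal projections onto $V$ and $V^\perp$.

A \emph{pair} is a couple $(X,Z)$ with $X\in A_0+V$ and $\cA^*(Z)=c$. It is
\emph{feasible} if $X,Z\succeq0$. Let $(\hat X,\hat Z)$ be the given strictly
feasible pair. All pairs are parametrized isometrically by $W\in\Sy_m$:
\[
X(W)=\hat X+\pi W,\qquad Z(W)=\hat Z+\pi^\perp W .
\]
The function $\gap(W)=\langle X(W),Z(W)\rangle$ is affine. By strict feasibility,
optimal pairs exist. They are the feasible pairs of gap $0$, and they satisfy
$XZ=0$. Since $V\perp V^\perp$, any two pairs satisfy
\begin{equation}\label{mono}
\langle X,Z'\rangle+\langle X',Z\rangle=\langle X,Z\rangle+\langle X',Z'\rangle .
\end{equation}

An input with real entries is \emph{$R$-bounded}, where $R\ge m$, if
\[
\|A_i\|,\ \|c\|,\ \|\hat X\|,\ \|\hat Z\|\le R,\qquad
\hat X,\hat Z\succeq R^{-1}\Id,\qquad \|\cA(y)\|\ge R^{-1}\|y\|\ \text{ for all } y .
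\]
By the usual determinant bounds, an integer input of size $\tau$ is $R$-bounded
with $R=2^{\tau m^{O(1)}}$. We write $a\lesssim b$ for $a\le R^{O(1)}b$. This
notation absorbs constants and powers of $m$.

Apply \eqref{mono} with $(X',Z')=(\hat X,\hat Z)$. It shows that the feasible
pairs of gap at most $1$ form a compact set, on which
$\|X\|,\|Z\|,\|x\|,\|W\|\lesssim1$, where $X=A(x)$. For $X,Z\succeq0$, the
factorization $XZ=X^{1/2}(X^{1/2}Z^{1/2})Z^{1/2}$ gives
\begin{equation}\label{prod}
\|XZ\|^2\le\|X\|\,\|Z\|\,\langle X,Z\rangle .
\end{equation}

\subsection{Pivots}

For a linear map $T$ between Euclidean spaces, let $\nu(T,\sigma)$ be the largest
dimension of a subspace on which $\|T\Delta\|\le\sigma\|\Delta\|$. It is the number
of eigenvalues of $T^*T$ that are at most $\sigma^2$.

\begin{lemma}\label{pivot}
\begin{enumerate}
\item Let $\cK\subset\RR^l$ be a subspace of dimension $h$. There are a set $I$ of
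$h$ indices and an $l\times h$ matrix $M$ with image $\cK$, whose entries lie in
$[-1,1]$ and whose rows in $I$ form the identity. Thus the coordinates $y_I$ of a
vector $y\in\cK$ can be prescribed freely, and $\|y\|\le l\|y_I\|$.
\item Let $T$ be a linear map on $\RR^l$. There is a set $I$ of $\nu(T,\sigma)$
indices such that $\|T\Delta\|\ge\sigma\|\Delta\|/(l+1)$ whenever $\Delta_I=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For Point 1, take any basis matrix of $\cK$ and an $h\times h$ submatrix whose
determinant has the largest absolute value. Multiply by the inverse of this
submatrix and use Cramer's rule.

For Point 2, apply Point 1 to the span $\cK$ of the eigenvectors of $T^*T$ with
eigenvalue at most $\sigma^2$. Write $\Delta=y+y'$ with $y\in\cK$ and
$y'\perp\cK$. Then $\|T\Delta\|\ge\sigma\|y'\|$. If $\Delta_I=0$, then
$y_I=-y'_I$, so $\|\Delta\|\le(l+1)\|y'\|$.
\end{proof}

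The lemma also applies to $\Sy_m$, after scaling the off-diagonal coordinates by
$\sqrt2$.

\subsection{Results from the literature}

We use four known facts.

\medskip\noindent\textbf{(F1) Approximation} \citep{GLS,NN}. For an $R$-bounded
input and $0<\eta<1$, a feasible pair of gap at most $\eta$ can be computed in
$(m\log(R/\eta))^{O(1)}$ operations.

\medskip\noindent\textbf{(F2) Real quantifiers} \citep{Ren92a,Ren92b}. Let
$\phi(y,u)$ be a conjunction of $r\ge2$ sign conditions on real polynomials of
degree at most $D\ge2$, with $y\in\RR$ and $u\in\RR^h$, $h\ge1$. Put
$\Omega=\{y:\exists u\ \phi(y,u)\}$. Whether $\Omega$ is empty can be decided in
$(rD)^{O(h)}$ operations. Suppose that $\Omega$ is a nonempty subset of $[-B,B]$
and that $0<\xi<B$. Then $(rD)^{O(h)}\log\log(4+B/\xi)$ operations suffice to list
$(rD)^{O(h)}$ numbers, one of which is within $\xi$ of a point of $\Omega$.

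\medskip\noindent\textbf{(F3) Separation.} Let a nonempty compact subset of
$\RR^l$ be defined by $r$ polynomial equations and weak inequalities, and let $g$
be a further polynomial. Suppose that all of them have degree at most $D\ge2$ and
integer coefficients of bit size at most $H$. If the minimum of $g$ on the set is
not zero, its absolute value is at least $2^{-H(rD)^{O(l)}}$. This follows from
quantifier elimination with bit bounds \cite[Ch.~14]{BPR} and Cauchy's root bound.

\medskip\noindent\textbf{(F4) Siegel's lemma} \cite[Sec.~2.9]{BG}. Consider $n_1$
homogeneous linear equations in $n_2\ge2n_1$ unknowns, with integer coefficients
of absolute value at most $B\ge1$. They have a nonzero integer solution whose
entries have absolute value at most $n_2B$.

\section{Degenerate programs and their equations}\label{sec-deg}

From now on the constraint matrices and an integer $1\le\kappa\le n$ are fixed.
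Put $\rho=2\kappa$. Let $p$ and $k_0$ be the least integers with
\[
\binom{p+1}{2}\ge\rho,\qquad \binom{k_0+1}{2}\ge n+\rho .
\]
Note that $k_0=O(\sqrt n)$.

\subsection{Representation via charts}

Let $S\subset\{1,\ldots,m\}$ have $k\le k_0$ elements, possibly none. Let $M$ be a
real $m\times k$ matrix whose rows in $S$ form the identity. For $x\in\RR^n$ and
$Y\in\Sy_k$, consider the equations
\begin{equation}\label{wit}
A(x)M=0,\qquad \cA^*(MYM^T)=c .
\end{equation}
These are the optimality equations of \eqref{sdp}, without the sign conditions. A
\emph{chart} $\chi$ consists of $S$ and one of the following specifications.
\begin{itemize}
\item[(0)] $k=k_0$, and the second equation in \eqref{wit} is dropped.
\item[(1)] $k<k_0$, and $x$ vanishes on a prescribed set of $\rho$ coordinates.
\item[(2)] $k<k_0$, and $Y$ vanishes on a prescribed set of $\rho$ coordinates.
\item[(3)] $p\le k<k_0$, $Y\succeq0$ and $\rank Y\le k-p$.
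\end{itemize}
Let $\Sigma_\chi$ be the set of real data for which \eqref{wit} has a solution
$(x,M,Y)$ as specified by $\chi$, and let $\Sigma=\bigcup_\chi\Sigma_\chi$. There
are $m^{O(\sqrt n+\kappa)}$ charts.

\begin{lemma}\label{param}
Suppose that the constraint matrices are integral, of bit size at most $\tau$, and
let $\chi$ be a chart. The coordinates of the data can be split as $d=(a,b)$, with
$b\in\RR^e$ and $e=O(n)$, so that $\Sigma_\chi$ lies in the closure of
\[
\Big\{\Big(a,\frac{f_1}{f_0}(\theta,a),\ldots,\frac{f_e}{f_0}(\theta,a)\Big)\ :\
\theta\in\RR^q,\ f_0(\theta,a)\ne0\Big\},\qquad q\le e-\rho .
\]
Here $f_0,\ldots,f_e$ are integer polynomials of degree $O(m)$, and the sum of the
absolute values of their coefficients is $2^{\tau m^{O(1)}}$.
\end{lemma}

\begin{proof}
Put $K=\binom{k+1}{2}$, so that $K=O(n)$. Order the indices so that $S$ comes
last, and write $X_{11},X_{12},X_{22}$ for the corresponding blocks of $A(x)$. Let
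$b$ consist of the $K$ coordinates of the last diagonal block of $A_0$ and, in
types (1)--(3), of $c$. Then $X_{11}$ and $X_{12}$ depend only on $x$ and $a$.

Let $(x,M,Y)$ solve \eqref{wit}, and let $\Pi$ be the orthogonal projection onto
the image of $M$. Adding $t(\Id-\Pi)$ to $A_0$ preserves the solution. No nonzero
vector in the image of $M$ vanishes on $S$, so the first diagonal block of
$\Id-\Pi$ is positive definite. Hence, up to closure, we may assume that $X_{11}$
is invertible. Then \eqref{wit} gives
\[
M=\begin{pmatrix}-X_{11}^{-1}X_{12}\\ \Id\end{pmatrix},\qquad
(A_0)_{22}=X_{12}^TX_{11}^{-1}X_{12}-\cA(x)_{22},\qquad c=\cA^*(MYM^T),
\]
where the last equation is absent in type (0). This expresses $b$ as a rational
function of $x,Y,a$ with denominator $f_0=(\det X_{11})^2$. The bounds on degrees
and coefficients follow by expanding determinants.

It remains to count parameters. In type (0), take $\theta=x$. Then $q=n$ and
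$e=K\ge n+\rho$. In the other types $e=n+K$. In types (1) and (2), $\theta$
consists of the $n+K-\rho$ coordinates of $(x,Y)$ that are not prescribed. In type
(3), write $Y=LL^T$ with $L$ of size $k\times(k-p)$. After multiplying $L$ by an
orthogonal matrix, we have $L_{ij}=0$ for $i<j$. Then $L$ has
$K-\binom{p+1}{2}\le K-\rho$ free entries, and we take $\theta=(x,L)$.
\end{proof}

\subsection{An auxiliary polynomial}

A hypersurface with $q$ parameters can have degree exponential in $q$. The next
lemma shows that $\kappa$ surplus equations divide the exponent by $\kappa$. The
variables $a$, however numerous, do not enter the exponent.

\begin{lemma}\label{aux}
Let $f_0,\ldots,f_e\in\ZZ[\theta_1,\ldots,\theta_q,a_1,\ldots,a_l]$ have degree at
most $D\ge1$, with $f_0\ne0$ and $e\ge q+\kappa$. Suppose that the absolute values
of the coefficients of each $f_i$ sum to at most $2^H$. Put
\[
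t=\Big\lceil\big(6(2eD)^q\big)^{1/\kappa}\Big\rceil,\qquad t'=(l+1)etD .
\]
There is a nonzero $P\in\ZZ[a,b_1,\ldots,b_e]$ with
$P(a,f_1/f_0,\ldots,f_e/f_0)=0$. It has degree less than $t$ in each $b_i$, degree
less than $t'$ in each $a_i$, and coefficients of absolute value at most
$t^e(t')^l\,2^{etH}$.
\end{lemma}

\begin{proof}
The coefficients $P_{\alpha\beta}$ of the monomials $a^\alpha b^\beta$ are
$n_2=t^e(t')^l$ unknowns. We require that
\[
\sum_{\alpha,\beta}P_{\alpha\beta}\,a^\alpha f_1^{\beta_1}\cdots
f_e^{\beta_e}f_0^{\,et-|\beta|}=0 .
\]
The left side has degree at most $etD$ in each $\theta_i$ and less than $t'+etD$
in each $a_i$. The number of linear equations is therefore at most
\[
(2etD)^q(t')^l\Big(1+\frac1{l+1}\Big)^l\le 3(2eD)^q\,t^q(t')^l
\le\tfrac12\,t^{q+\kappa}(t')^l\le\tfrac12\,n_2 .
\]
Their coefficients have absolute value at most $2^{etH}$. Apply (F4).
\end{proof}

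\begin{proposition}\label{far}
Suppose that the constraint matrices are integral. For every chart $\chi$ and
every set $J$ of $\kappa$ coordinates of the data, there is a nonzero integer
polynomial $P_{\chi,J}$ in the coordinates outside $J$, of degree
$m^{O(n/\kappa)}$, with the following property. Suppose that the constraint
matrices and the coordinates of $d$ outside $J$ are integers of bit size at most
$\tau$. If $P_{\chi,J}(d)\ne0$, then
\[
\dist(d,\Sigma_\chi)\ge2^{-\tau m^{O(n/\kappa)}} .
\]
\end{proposition}

\begin{proof}
Start from Lemma~\ref{param}, applied with the actual bit size of the constraint
matrices. Discard the coordinates of $b$ that lie in $J$, and move the coordinates
of $a$ that lie in $J$ into $\theta$. The difference $e-q$ drops by $\kappa$, so it
is still at least $\kappa$. We still have $q=O(n)$, and $l,e,D=m^{O(1)}$.
Lemma~\ref{aux} now gives $t=m^{O(n/\kappa)}$ and a polynomial $P=P_{\chi,J}$ that
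vanishes on $\Sigma_\chi$. It has degree $m^{O(n/\kappa)}$ and coefficients of bit
size $\tau m^{O(n/\kappa)}$.

If $P(d)\ne0$, then $|P(d)|\ge1$, because $P(d)$ is an integer. On the unit ball
around $d$, the gradient of $P$ has norm at most $2^{\tau m^{O(n/\kappa)}}$. The
mean value theorem gives the claim.
\end{proof}

\section{From distance to singular values}\label{sec-sing}

In this section and the next the input is real and $R$-bounded. We put
\[
\mu=\min\{1,\dist(d,\Sigma)\},
\]
and assume that $\mu>0$ in Propositions~\ref{few} and~\ref{jac} and in
Theorem~\ref{jump}. For $W\in\Sy_m$ write $X=X(W)$ and $Z=Z(W)$. For
$\Delta\in\Sy_m$ write $H=\pi\Delta$ and $G=\pi^\perp\Delta$. Define
\[
F(W)=XZ,\qquad J_W(\Delta)=HZ+XG,\qquad T_W(\Delta)=(HZ,\,XG).
\]
Then $J_W$ is the differential of $F$, and
\begin{equation}\label{taylor}
F(W+\Delta)=F(W)+J_W(\Delta)+HG .
\end{equation}

The idea of the next proof is that many small singular values leave room to slide
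an approximate solution until many of its coordinates vanish.

\begin{proposition}\label{few}
There is a constant $C_1$ such that the following holds whenever
$0<\sigma\le\mu^2R^{-C_1}$.
\begin{enumerate}
\item If $W$ is feasible and $\gap(W)\le\sigma^2$, then $\nu(T_W,\sigma)<2\rho$.
\item If $(X,Z)$ is optimal, then $X+Z$ has fewer than $p$ eigenvalues in
$[0,\sigma]$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\zeta=\sqrt\sigma$. We show that a failure of either point gives
$\dist(d,\Sigma)\lesssim\zeta$, which is impossible for $C_1$ large.

We use one construction three times. Suppose that we have a subspace
$U\subset\RR^m$ with orthogonal projection $\Pi$, a vector $x'$, and a symmetric
matrix $Z'=\Pi Z'\Pi$, such that
\begin{equation}\label{near}
\|A(x')\Pi\|\lesssim\zeta,\qquad \|\cA^*(Z')-c\|\lesssim\zeta .
\end{equation}
Define new data $d'=(A_0',c')$ by
\[
A_0'=A_0-A(x')+(\Id-\Pi)A(x')(\Id-\Pi),\qquad c'=\cA^*(Z') .
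\]
Then $\|d-d'\|\lesssim\zeta$, and the new pencil vanishes on $U$ at $x'$. If
$\dim U\ge k_0$, apply Lemma~\ref{pivot} to a subspace of $U$ of dimension $k_0$.
It shows that $d'\in\Sigma$, with a chart of type (0). Otherwise let $S$ and $M$
be given by Lemma~\ref{pivot} for $U$. Then $Z'=MYM^T$, where $Y$ is the
$S\times S$ block of $Z'$, and $(x',M,Y)$ solves \eqref{wit} for $d'$. It is thus
enough to arrange \eqref{near} together with one of the conditions (1)--(3).

Consider Point 1, and write $X=A(x)$. By \eqref{prod}, $\|XZ\|\lesssim\sigma$. The
map $T_W$ is the orthogonal direct sum of $H\mapsto HZ$ on $V$ and $G\mapsto XG$
on $V^\perp$. If $\nu(T_W,\sigma)\ge2\rho$, one of the following two cases occurs.

{\it First case}: $\|\cA(y)Z\|\le\sigma\|\cA(y)\|$ on a subspace
$\cK\subset\RR^n$ of dimension $\rho$. By Lemma~\ref{pivot}, there is $y\in\cK$
with $\|y\|\lesssim1$ such that $x'=x-y$ has $\rho$ zero coordinates. We have
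$\|A(x')Z\|\lesssim\sigma$. Let $U$ be spanned by the eigenvectors of $Z$ with
eigenvalue greater than $\zeta$, and let $Z'=\Pi Z\Pi$. Then
\[
\|A(x')\Pi\|\le\|A(x')Z\|/\zeta\lesssim\zeta,\qquad \|Z-Z'\|\lesssim\zeta .
\]
So \eqref{near} holds, with condition (1).

{\it Second case}: $\|XG\|\le\sigma\|G\|$ on a subspace $\cK\subset V^\perp$ of
dimension $\rho$. Let $U$ be spanned by the eigenvectors of $X$ with eigenvalue at
most $\zeta$, and let $x'=x$. Then $\|X\Pi\|\lesssim\zeta$, and every $G\in\Sy_m$
satisfies
\begin{equation}\label{supp}
\|G-\Pi G\Pi\|\le2\|(\Id-\Pi)G\|\le2\|XG\|/\zeta .
\end{equation}
Take $S$ and $M$ for $U$, and let $Y(G)$ be the $S\times S$ block of $\Pi G\Pi$.
For $G\in\cK$, the right side of \eqref{supp} is at most $\|G\|/2$. Hence
\[
\|G\|\le2\|\Pi G\Pi\|=2\|MY(G)M^T\|\lesssim\|Y(G)\| .
\]
In particular $Y(\cK)$ has dimension $\rho$. Apply Lemma~\ref{pivot} to it. We get
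$G\in\cK$ with $\|G\|\lesssim1$ such that $Y(Z-G)$ has $\rho$ zero coordinates. Put
$Z'=\Pi(Z-G)\Pi$. By \eqref{supp}, $\|Z'-(Z-G)\|\lesssim\zeta$, while
$\cA^*(Z-G)=c$. So \eqref{near} holds, with condition (2).

Now suppose that Point 2 fails. As $XZ=0$, the two matrices have a common
orthonormal eigenbasis. Let $U$ be spanned by the basis vectors whose eigenvalue
for $X$ is at most $\sigma$, and let $x'=x$. Obtain $Z'$ from $Z$ by replacing the
eigenvalues in $[0,\sigma]$ with $0$. Then $Z'\succeq0$ has its image in
$\ker X\subset U$, and it vanishes on at least $p$ basis vectors of $U$. So
\eqref{near} holds, with condition (3).
\end{proof}

\begin{proposition}\label{jac}
After increasing $C_1$ if necessary, every optimal $W$ satisfies
$\nu(J_W,\sigma^4)<4\rho$ for $0<\sigma\le\mu^2R^{-C_1}$.
\end{proposition}

\begin{proof}
Work in an orthonormal basis in which $X$ and $Z$ are diagonal, with diagonal
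entries $\lambda_i$ and $\lambda_i'$. Call an index $i$ \emph{small} if
$\lambda_i+\lambda_i'\le\sigma$. By Proposition~\ref{few} there are at most $p-1$
small indices.

Suppose that $\|J_W(\Delta)\|\le\sigma^4\|\Delta\|$ on a subspace of dimension
$4\rho$. Impose $H_{ij}=G_{ij}=0$ for all small $i,j$. These are at most
$p(p-1)<2\rho$ linear conditions, so a subspace $\cK$ of dimension at least
$2\rho$ remains.

Let $\Delta\in\cK$ and $E=J_W(\Delta)+J_W(\Delta)^T$. Put
$\alpha_{ij}=\lambda_i+\lambda_j$ and $\beta_{ij}=\lambda_i'+\lambda_j'$. Then
$E_{ij}=\beta_{ij}H_{ij}+\alpha_{ij}G_{ij}$ and $\Delta_{ij}=H_{ij}+G_{ij}$, so
\[
\Delta_{ij}E_{ij}=\beta_{ij}H_{ij}^2+\alpha_{ij}G_{ij}^2
+(\alpha_{ij}+\beta_{ij})H_{ij}G_{ij}.
\]
Unless $i$ and $j$ are both small, $\alpha_{ij}+\beta_{ij}>\sigma$. Divide by this
number and sum over these $(i,j)$. The last terms add up to
$\langle H,G\rangle=0$, and we obtain
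\[
\sum\frac{\beta_{ij}H_{ij}^2+\alpha_{ij}G_{ij}^2}{\alpha_{ij}+\beta_{ij}}
\le\frac{\|\Delta\|\,\|E\|}{\sigma}\le2\sigma^3\|\Delta\|^2 .
\]
Since $\alpha_{ij},\beta_{ij}\lesssim1$, the left side is
$\gtrsim\|HZ\|^2+\|XG\|^2=\|T_W(\Delta)\|^2$. For $C_1$ large this gives
$\|T_W(\Delta)\|\le\sigma\|\Delta\|$ on $\cK$, which contradicts
Proposition~\ref{few}.
\end{proof}

\section{The algorithm}\label{sec-alg}

\subsection{Description}

The main routine tries to square the gap. It treats
$h=\min\{12\kappa,N\}$ coordinates of $W$ as unknowns, and computes the other
coordinates as rational functions of them by four least squares problems.

Let $W_0$ be feasible with $\gap(W_0)\le\eta\le1/2$. Let $I$ be a set of $h$
coordinates of $\Sy_m$, and let $u\in\RR^I$. Define
\begin{align*}
W_1(u)&=\operatorname*{argmin}_{W:\ W_I=u}\ \|T_{W_0}(W-W_0)\|,\\
W_{j+1}(u)&=\operatorname*{argmin}_{W:\ W_I=u}\
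\|F(W_j(u))+J_{W_j(u)}(W-W_j(u))\|\qquad(j=1,2,3),\\
\Phi_I(u)&=(1-\eta^3)\,W_4(u).
\end{align*}
Let $\Omega_I$ be the set of those $u$ for which the four minimizers are unique
and $\Phi=\Phi_I(u)$ satisfies
\begin{equation}\label{target}
X(\Phi)\succeq\eta^4\Id,\qquad Z(\Phi)\succeq\eta^4\Id,\qquad
\gap(\Phi)\le\eta^2/2,\qquad\|\Phi\|\le1/\eta .
\end{equation}

\smallskip\noindent{\sf Jump}$(W_0,\eta)$. For each $I$ with
$\Omega_I\ne\emptyset$, it computes a matrix $W'$ within $\eta^5$ of a point of
$\Phi_I(\Omega_I)$. It returns the first $W'$ that is feasible and has gap at most
$\eta^2$. If there is none, it fails. Lemma~\ref{jumpcost} gives the
implementation.

\smallskip\noindent{\sf Start}$(\eta)$. It returns a feasible $W$ of gap at most
$\eta$, by (F1).

\medskip\noindent{\sc Refine}$(\varepsilon)$. For $\ell=1,2,4,8,\ldots$ do the
following.
\begin{enumerate}
\item Set $\eta\leftarrow2^{-\ell}$ and $W\leftarrow{\sf Start}(\eta)$.
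\item While $\eta>\varepsilon$ and {\sf Jump}$(W,\eta)$ succeeds, replace $W$ with
its output and $\eta$ with $\eta^2$.
\item If $\eta\le\varepsilon$, return $W$.
\end{enumerate}

\subsection{Correctness}

Every $W$ held by {\sc Refine} is feasible and has gap at most $\eta$, and the
procedure stops at the latest when $2^{-\ell}\le\varepsilon$. So it is correct on
all inputs. Its speed comes from the following theorem, which assumes neither
uniqueness of the solution nor strict complementarity.

\begin{theorem}\label{jump}
There is a constant $C_2$ such that {\sf Jump}$(W_0,\eta)$ succeeds whenever $W_0$
is feasible and $\gap(W_0)\le\eta\le(\mu/R)^{C_2}$.
\end{theorem}

\begin{proof}
Put $\sigma=\eta^{1/100}$. For $C_2$ large, Propositions~\ref{few} and~\ref{jac}
apply with this $\sigma$. Also, for $C_2$ large, each of the finitely many factors
$R^{O(1)}$ below is at most $\eta^{-1/100}$.

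Fix an optimal $W^*$. Let $(X_0,Z_0)$ and $(X^*,Z^*)$ be the pairs of $W_0$ and
$W^*$. We have $\nu(T_{W_0},\sigma)<2\rho$ and $\nu(J_{W^*},\sigma^4)<4\rho$.
Apply Lemma~\ref{pivot} to both maps, and let $I$ be a set of $h$ coordinates
containing the two resulting sets. This is possible because $6\rho=12\kappa$. Then
\begin{equation}\label{inj}
\|T_{W_0}(\Delta)\|\gtrsim\eta^{0.01}\|\Delta\|,\qquad
\|J_{W^*}(\Delta)\|\gtrsim\eta^{0.04}\|\Delta\|\qquad\text{whenever }\Delta_I=0 .
\end{equation}
Take $u=W^*_I$, and write $W_j=W_j(u)$ and $r_j=\|W_j-W^*\|$. The matrix $W^*$ is
admissible in all four minimizations.

By \eqref{mono}, $\langle X^*,Z_0\rangle+\langle X_0,Z^*\rangle\le\eta$, and both
terms are nonnegative. By \eqref{prod}, the products $X^*Z_0$, $X_0Z^*$ and
$X_0Z_0$ all have norm $\lesssim\eta^{1/2}$. Therefore
\[
\|T_{W_0}(W^*-W_0)\|=\big\|\big((X^*-X_0)Z_0,\ X_0(Z^*-Z_0)\big)\big\|
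\lesssim\eta^{1/2}.
\]
By \eqref{inj} the minimizer $W_1$ is unique, and its residual is at most that of
$W^*$. So $\|T_{W_0}(W_1-W^*)\|\lesssim\eta^{1/2}$, and \eqref{inj} gives
$r_1\lesssim\eta^{0.49}$.

Suppose that $r_j\le\eta^{0.4}$. The operator norm of $J_{W_j}-J_{W^*}$ is at most
$2r_j$, so the second bound in \eqref{inj} also holds for $J_{W_j}$. In particular
$W_{j+1}$ is unique. Since $F(W^*)=0$, equation \eqref{taylor} shows that the
residual of $W^*$ in the problem defining $W_{j+1}$ is at most $r_j^2$. Hence
$\|J_{W_j}(W_{j+1}-W^*)\|\le2r_j^2$, and $r_{j+1}\lesssim\eta^{-0.04}r_j^2$. We
obtain successively
\[
r_2\lesssim\eta^{0.94},\qquad r_3\lesssim\eta^{1.84},\qquad
r_4\lesssim\eta^{3.64}.
\]

The pair of $(1-\eta^3)W^*$ is $\eta^3(\hat X,\hat Z)+(1-\eta^3)(X^*,Z^*)$. Both of
its matrices are $\succeq\eta^3R^{-1}\Id$, and its gap is
$\eta^3\langle\hat X,\hat Z\rangle\lesssim\eta^3$. The matrix $\Phi_I(u)$ is within
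$r_4$ of $(1-\eta^3)W^*$, and the gradient of $\gap$ has norm $\lesssim1$. So
\eqref{target} holds, and $\Omega_I\ne\emptyset$. Finally, every $W'$ within
$\eta^5$ of a matrix satisfying \eqref{target} is feasible and has gap at most
$\eta^2$.
\end{proof}

\section{Complexity analysis}\label{sec-cost}

\subsection{Bounds for real data}

\begin{lemma}\label{jumpcost}
For $0<\varepsilon\le1/4$ and $\varepsilon<\eta\le1/2$, the routine
{\sf Jump}$(W_0,\eta)$ can be carried out in
$m^{O(\kappa)}\log\log(1/\varepsilon)$ operations.
\end{lemma}

\begin{proof}
There are $m^{O(\kappa)}$ sets $I$. Fix one. Each least squares problem is solved
by applying Cramer's rule to at most $N$ normal equations, and its minimizer is
unique exactly when their determinant is nonzero. In the first problem the
solution is affine in $u$. In the other three, the coefficients of the normal
equations have degree at most $3$ in $W_j$. Clear denominators at each stage,
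keeping the previous denominator as a factor. We obtain $\Phi_I=Q/Q_0$, where
$Q_0$ and the entries of $Q$ are polynomials in $u$ of degree $m^{O(1)}$, and
$Q_0(u)\ne0$ exactly when all four minimizers are unique. With division-free
determinants and dense polynomials in $h$ variables, this takes $m^{O(\kappa)}$
operations.

A symmetric matrix is positive semidefinite if and only if, for each size, the sum
of its principal minors of that size is nonnegative. These sums are, up to sign,
the coefficients of its characteristic polynomial. So $\Omega_I$ is defined by
$O(m)$ sign conditions of degree $m^{O(1)}$, and (F2) decides whether it is empty.

If it is not, let $\Phi_1,\ldots,\Phi_N$ be the coordinates of $\Phi_I$, and put
$\xi=\eta^5/m$. We choose the coordinates $w_1,\ldots,w_N$ of $W'$ in turn, so
that each set
\[
\Omega^{(i)}=\{u\in\Omega_I:\ |\Phi_j(u)-w_j|\le\xi\ \text{ for } j\le i\}
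\]
is nonempty. To choose $w_i$, apply the second part of (F2) to
$\Phi_i(\Omega^{(i-1)})\subset[-1/\eta,1/\eta]$, and test the listed numbers with
the first part. Any $u\in\Omega^{(N)}$ then satisfies
$\|W'-\Phi_I(u)\|\le\eta^5$. Each call has $O(\kappa)$ variables and $m^{O(1)}$
conditions of degree $m^{O(1)}$, which gives the stated cost.
\end{proof}

\begin{theorem}\label{real}
On an $R$-bounded real input with $\mu>0$, and for $0<\varepsilon\le1/4$, the
procedure {\sc Refine}$(\varepsilon)$ takes
\[
m^{O(\kappa)}\big(\log(R/\mu)\cdot\log\log(1/\varepsilon)\big)^{O(1)}
\]
operations.
\end{theorem}

\begin{proof}
By Theorem~\ref{jump}, no call to {\sf Jump} fails once
$\ell\ge C_2\log(R/\mu)$. So only values $\ell=O(\log(R/\mu))$ occur. For each of
them there is one call to {\sf Start}, and there are
$O(\log\log(1/\varepsilon))$ calls to {\sf Jump}. Apply (F1) and
Lemma~\ref{jumpcost}.
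\end{proof}

\subsection{Bounds for integer data}

\begin{proof}[Proof of Theorem~\ref{main}]
Since $\kappa\ge\sqrt n$, we have $n/\kappa\le\kappa$, and there are
$m^{O(\kappa)}$ charts. With the polynomials of Proposition~\ref{far}, put
\[
\cE_\chi=\{d\in\CC^{N+n}:\ P_{\chi,J}(d)=0\ \text{ for all } J\},\qquad
\cE=\bigcup_\chi\cE_\chi .
\]
On each irreducible component of $\cE_\chi$, any $N+n-\kappa$ coordinates satisfy
a nonzero polynomial relation. So the component has dimension less than
$N+n-\kappa$. The set $\cE$ is defined by the products
$\prod_\chi P_{\chi,J(\chi)}$, over all choices of the sets $J(\chi)$. These
products have degree $m^{O(\kappa)}$.

Let the input be integral of size $\tau$, with $d\notin\cE$. For each $\chi$, some
$P_{\chi,J}(d)$ is nonzero. By Proposition~\ref{far},
$\log(R/\mu)\le\tau m^{O(\kappa)}$. Point 1 now follows from Theorem~\ref{real}.

For Point 2, note that $g$ has degree at most $2^s$ and coefficients of bit size
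$2^{O(s)}$. Let $\mathcal F$ be the compact set of feasible $(x,Z)$ of gap at most
$1$. It is defined by $m^{O(1)}$ integer polynomials of degree at most $m$ and bit
size $\tau m^{O(1)}$, and so is the optimal set. By (F3) there is an explicit
$\gamma=2^{-2^{\lambda}}$, with $\lambda=(ms)^{O(1)}+\lceil\log\tau\rceil$, such
that $|g|>2\gamma$ on the optimal set whenever the promised sign is not zero.

According as the promised sign is $1$, $-1$ or $0$, consider the subset of
$\mathcal F$ on which
\[
g\le2\gamma,\qquad g\ge-2\gamma,\qquad\text{or}\qquad g^2\ge\gamma^2 .
\]
This subset is compact and contains no optimal pair. If it is not empty, the gap
has a positive minimum on it. By (F3) again, that minimum exceeds an explicit
$\varepsilon=2^{-2^{\lambda'}}$, with $\lambda'=(ms)^{O(1)}+O(\log\tau)$. The same
$\varepsilon$ serves in all three cases.

Compute $\gamma$ and $\varepsilon$ by repeated squaring, run
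{\sc Refine}$(\varepsilon)$, and evaluate $g$ at the output. The value is greater
than $2\gamma$, less than $-2\gamma$, or of absolute value less than $\gamma$,
according as the sign is $1$, $-1$ or $0$. This argument is valid whether or not
$d\in\cE$. Since $\log\log(1/\varepsilon)=\lambda'$, Point 1 bounds the cost when
$d\notin\cE$.
\end{proof}

\section{Applications}\label{sec-app}

\subsection{Rank of the optimal solution}

Suppose that the optimal $x^*$ is unique. The coefficients of the characteristic
polynomial of $A(x)$ have straight-line programs of length $(m\tau)^{O(1)}$, and
their signs at $x^*$ determine $\rank A(x^*)$. So, outside $\cE$, this rank is
computed in $m^{O(\kappa)}\tau^{O(1)}$ operations. In particular we can decide for
which $r$ the rank-constrained program of \citet{Nal} has the same solution as its
convex relaxation.

The same applies to a unique optimal $Z$. For instance, let $A_1,\ldots,A_n$ be
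the $0/1$ matrices that send a Gram matrix to the coefficients of its form. Then
$c$ is a form, the dual feasible set is its Gram spectrahedron, and $\rank Z$ is
the length of the corresponding sum of squares. These constraint matrices are far
from generic, but Theorem~\ref{main} applies to them.

\subsection{Linear matrix inequalities}

\begin{corollary}
Let $B_1,\ldots,B_n,\Id$ be linearly independent integer matrices in $\Sy_m$, and
let $\sqrt{n+1}\le\kappa\le n+1$. Consider the inequalities
\[
A_0+\sum_{i=1}^nx_i(B_i-c_i\Id)\succeq0
\]
with integer $(A_0,c)$. Suppose that each comes with a certificate of boundedness,
that is, a rational $\hat Z\succ0$ with $\langle B_i-c_i\Id,\hat Z\rangle=0$ for
all $i$. Let $\tau$ bound all bit sizes. For $(A_0,c)$ outside an algebraic set of
codimension at least $\kappa$, defined in degree $m^{O(\kappa)}$, feasibility is
decided in $m^{O(\kappa)}\tau^{O(1)}$ operations.
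\end{corollary}

\begin{proof}
Minimize $c^Tx+x_{n+1}$ subject to $A_0+\sum_ix_iB_i+x_{n+1}\Id\succeq0$. This
matrix is the given pencil plus $(c^Tx+x_{n+1})\Id$. So the inequality is feasible
if and only if the minimum is at most $0$. A large $x_{n+1}$ and the matrix
$\hat Z/\tr\hat Z$ give strictly feasible points. Apply Theorem~\ref{main}, and
intersect $\cE$ with the hyperplane $c_{n+1}=1$.
\end{proof}

\subsection{Programs with real parameters}

The polynomial $P_{\chi,J}$ does not involve the coordinates in $J$. These
coordinates can therefore be arbitrary real numbers.

\begin{corollary}
Fix integer constraint matrices, an integer $\kappa$ with $\sqrt n\le\kappa\le n$,
and a set $J$ of $\kappa$ coordinates of the data. There is a nonzero polynomial
$P_J$ of degree $m^{O(\kappa)}$ in the other coordinates with the following
property. Suppose that these other coordinates are integers with $P_J\ne0$, and
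that they and the constraint matrices have bit size at most $\tau$. Then, for all
real values of the coordinates in $J$ that give an $R$-bounded input, the gap
$\varepsilon\le1/4$ is reached in
$m^{O(\kappa)}\big(\tau\log R\cdot\log\log(1/\varepsilon)\big)^{O(1)}$ operations.
\end{corollary}

\begin{proof}
Take $P_J=\prod_\chi P_{\chi,J}$, and combine Proposition~\ref{far} with
Theorem~\ref{real}.
\end{proof}

The bound is uniform along these $\kappa$-dimensional real families. It holds at,
and arbitrarily near, any parameter value at which uniqueness or strict
complementarity fails.

\section{Final remarks}

For any constraint matrices, the programs whose exact solution may cost as much as
the algebraic degree are confined to an algebraic set of large codimension. The
exponent $\sqrt n$ balances two costs: $m^{O(n/\kappa)}$ digits computed
numerically, and $m^{O(\kappa)}$ operations for each symbolic step.

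We have not proved a subexponential bound for all inputs. Highly degenerate
programs can lie in $\Sigma$, and for them the analysis gives nothing. We have not
treated active rank constraints either, since Theorem~\ref{jump} uses the
positivity of both $X$ and $Z$. The rational numbers that occur can have
exponential length, so in the Turing model the bounds hold only with an oracle for
the sign of an arithmetic circuit \citep{ABKM}. The algorithm has not been
implemented. The main question left open is whether $\cE$ can be taken to be
empty.

\end{document}
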